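# Computing Directed Information in Hawkes Networks: The Role of the Exciting Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The support of the excitation matrix of a linear Hawkes network tells which edges carry directed information. We ask whether the matrix also tells, in polynomial time, how much they carry. The answer depends on the number of exciting modes. If the kernels leaving the source of an edge have $D$ modes, its directed information can be approximated within $\varepsilon$ in time $(L/\varepsilon)^{O(D)}$, where $L$ is the size of the instance. If the modes have nonnegative coefficients, quasi-polynomial time suffices for every $D$. In general the problem is at least as hard as learning with errors (LWE), even for an edge with kernel $e^{-t}$ in an acyclic network of four nodes. If LWE needs exponential time, the exponent $O(D)$ is optimal up to a logarithmic factor. With unobserved nodes, one mode is enough for hardness.

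## 1 Introduction

Interactions among neurons, traders or websites are often summarized by a directed graph. Directed information gives the edges of this graph a weight, which measures how much the past of one process improves the prediction of another.

For linear Hawkes processes the unweighted graph is well understood. Etesami, Kiyavash, Zhang and Singhal [1] identified the directed information graph (DIG) with the support of the excitation matrix; see also [2]. They proposed learning this matrix, within a class of sums of exponentials, in place of estimating directed information. This gives the edges but not their weights. The weight of $j\to i$ is not a function of the kernel $\gamma_{i,j}$ alone, because other children of $j$ may already reveal what $j$ has done.

Several methods compute such quantities from a known model. Moment closure gives approximations [3]. Path weight sampling is a Monte Carlo method for general models [4, 5], but we know of no polynomial bound on the effort it needs for a given accuracy. On the negative side, comparing the entropies of two circuits is complete for statistical zero knowledge (SZK) [6], and is LWE-hard even at constant depth [7]. Stationarity is undecidable for Hawkes processes with inhibition and a nonlinear link [8]. These negative results concern models that can carry out logic, whereas in a linear Hawkes network every event produces offspring independently of all others.

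We ask how hard it is to weigh an edge of the DIG when the excitation matrix is known exactly.

### 1.1 Summary of Results and Organization

Our first result is an algorithm with a proved error bound. For a fixed number of modes it weighs an edge in polynomial time, with any number of nodes, with feedback, and without a weak coupling assumption. Our second result is a reduction from LWE, which shows that the dependence on the number of modes is nearly the best possible. To our knowledge these are the first such upper and lower bounds for Hawkes processes. The reduction is unconditional, and the lower bounds drawn from it assume that LWE is hard. We also show that NP-hardness cannot be expected in its place.

Section 2 fixes the definitions. Section 3 presents the algorithm and Section 4 the hardness results. Section 5 concludes, and Section 6 contains the proofs.

## 2 Preliminary Definitions

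We write $[m]=\{1,\dots,m\}$, $x\wedge y=\min(x,y)$, and $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a random variable $X$. Information is measured in nats.

### 2.1 Multivariate Hawkes Processes

A linear Hawkes network $\underline N=(N_1,\dots,N_m)$ starts empty at time $0$ and has intensities
$$\lambda_l(t)=v_l+\sum_{k=1}^m\int_{[0,t)}\gamma_{l,k}(t-s)\,dN_k(s).$$
As in [1], the class $\mathcal Exp(m)$ consists of the excitation matrices
$$\Gamma(t)=[\gamma_{l,k}(t)]=\sum_{d=1}^DA_de^{-\beta_dt}$$
that are entrywise nonnegative and whose integral has spectral radius below one. The numbers $\beta_d>0$ are the *exciting modes*. The matrices $A_d$ may have negative entries.

### 2.2 Directed Information

Let $\phi(x)=x\log x$ and $\ell(x,y)=x\log(x/y)-x+y$. Taylor's theorem gives
$$\frac{(x-y)^2}{2\max(x,y)}\le \ell(x,y)\le\frac{(x-y)^2}{2\min(x,y)}.\tag{1}$$
The *risk* of predicting $X>0$ from $Y$ is
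$$\mathcal R(X\mid Y)=\min_g\mathbb E\,\ell(X,g(Y))=\mathbb E\phi(X)-\mathbb E\phi(\mathbb E[X\mid Y]),$$
and the minimum is attained by $\mathbb E[X\mid Y]$.

Fix a source $j$, a target $i\ne j$ and a set $C\subseteq[m]\setminus\{i,j\}$. For $O\subseteq[m]$, let $R_O(t)$ be the risk of predicting $\lambda_i(t)$ from the events of $O$ before time $t$. The causally conditioned directed information is
$$I_T=I_T(N_j\to N_i\,\|\,\underline N_C)=\int_0^T\big(R_{C\cup\{i\}}(t)-R_{C\cup\{i,j\}}(t)\big)\,dt.\tag{2}$$
This is the usual continuous-time expression, also called transfer entropy [9, 10]. When $C$ contains all the other nodes, the second risk vanishes and we call $I_T$ the *weight* of the edge $j\to i$. The definition in [1] takes an infimum over partitions of $[0,T]$. Remark 1 shows that our lower bounds for weights hold for that version too.

### 2.3 The Computational Problem

**Definition 1.** An *instance* consists of rational baselines, a matrix in $\mathcal Exp(m)$ with rational coefficients and modes, a rational $T\ge1$, the data $i,j,C$, and an integer $L\ge2$. The *size* $L$ is promised to bound the description length and each of
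$$m,\quad T,\quad v_l,\quad 1/v_i,\quad \sup\gamma_{l,k},\quad \sup|\gamma_{l,k}'|,\quad \Big\|\sum_lN_l(T)\Big\|_2 .$$

Thus an instance can be simulated in time polynomial in $L$, and hardness cannot come from exponentially many events or exponentially fine timing.

The *hidden set* is $H=[m]\setminus(C\cup\{i\})$. Let $D_H$ be the number of pairs $(k,d)$ with $k\in H$ for which column $k$ of $A_d$ is nonzero. Let
$$\kappa=\max\Big\{1,\ \max_{l\in[m],\,k\in H}\sum_d|(A_d)_{l,k}|\Big\}.$$
For the weight of an edge, $H=\{j\}$ and $D_H$ is the number of modes in the kernels leaving $j$.

## 3 Computing Directed Information with Few Modes

**Theorem 1.** *There is a randomized algorithm that, given an instance and $\varepsilon\in(0,1/2)$, approximates $I_T$ within $\varepsilon$ with probability at least $9/10$. Its running time is $(L/\varepsilon)^{O(1+D^*)}$, where*
$$D^*=\min\big\{D_H,\ |H|\log(L/\varepsilon)\log(\kappa L/\varepsilon)\big\}.$$

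**Proof:** See Section 6.2. $\square$

If all $A_d$ are nonnegative then $\kappa\le L$. In that case every weight can be approximated in time $\exp(O(\log^3(L/\varepsilon)))$, however many modes there are. Weights can be harder than this only through large cancellations between modes.

**Example 1.** The five-node network in [1] has modes $\{1,1.4,2\}$. For edges leaving node $4$ we have $D_H=2$, and for the other edges $D_H=3$. Adding any number of nodes with the same modes keeps $D_H\le3$.

### 3.1 Algorithm

A history of hidden events affects the future only through its contribution to the future intensities, which we call its *profile*. The algorithm merges histories with close profiles. It then applies simulation and the forward recursion, as is done for finite-state channels [11]. The work lies in bounding the number of states and the error, without assuming that the filter is stable.

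**Algorithm 1.** *Input:* an instance, $\varepsilon$, and an observed set $O$. *Output:* an estimate of $\int_0^TR_O(t)\,dt$.

1. Choose a clipping level $V$, an event cap $M$ and a bin length $\Delta$ as in Section 6.2.
2. Bin by bin, extend every stored hidden history by at most one event. Among histories with the same number of events, keep a maximal set whose profiles are more than $\Delta^2$ apart. Redirect each discarded history to a kept one within $\Delta^2$.
3. Simulate this finite-state model up to a uniformly chosen bin. Let $X$ be the intensity of $i$ there, clipped at $V$.
4. Compute the conditional mean $\hat X$ of $X$ given the earlier observed events, and record $T\ell(X,\hat X)$.
5. Repeat steps 3 and 4 and return the average.

## 4 Hardness with Many Modes

Let $q$ be a prime in $[n^{19},2n^{19}]$ and let $G$ be uniform in $\mathbb Z_q^{(2n+2)\times n}$. The LWE problem is to decide from $(G,y)$ whether $y$ is *uniform* or *planted*. In the planted case $y=Gs+e$, where $s$ is uniform and $e$ has independent entries obtained by rounding centered Gaussians of variance $n$.

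**Assumption 1.** No randomized polynomial-time algorithm distinguishes the two cases with constant advantage.

**Assumption 2.** Distinguishing them with constant advantage takes time $2^{\Omega(n)}$.

By Regev's theorem [12], a polynomial-time distinguisher would give a polynomial-time quantum algorithm that approximates the length of the shortest vector in every $n$-dimensional lattice within a factor $O(n^{20})$. Assumption 2 is the stronger, exponential form of the assumption.

**Theorem 2.** *From $(G,y)$ one can compute in polynomial time an instance of size $L=n^{O(1)}$ such that, with probability $1-o(1)$,*
$$I_T\le 1/n\ \text{ if $y$ is uniform},\qquad I_T\ge n\ \text{ if $y$ is planted}.$$
*The network is acyclic and has positive baselines. Any one of the following can also be required:*

*(a) $m=4$, $\gamma_{i,j}(t)=e^{-t}$, and $I_T$ is the weight of $j\to i$;*

*(b) $D_H=O(n)$, $\gamma_{i,j}(t)=e^{-t}$, and $I_T$ is the weight of $j\to i$;*

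*(c) $D=1$ and $|C|=2$.*

**Proof:** See Section 6.5. $\square$

**Corollary 1.** *Under Assumption 1, no algorithm polynomial in $L$ approximates $I_T$ within an additive constant, or within a constant factor, on class (a) or on class (c). Under Assumption 2, no algorithm approximates weights within an additive constant in time $L^{O(1)+o(D_H/\log D_H)}$.*

**Proof:** Such an approximation separates $1/n$ from $n$. On the instances in (b), the last running time is $2^{o(n)}$. $\square$

Under Assumption 1, therefore, no efficiently computable score tracks the weights within a constant factor on all networks. This applies to kernel norms and to scores computed from second-order statistics.

### 4.1 Construction

We first turn LWE into a question about an integer matrix. The idea that noise conceals a short lattice vector is due to Goldreich and Goldwasser [13]. Indistinguishable injective and non-injective maps appear in [14], and are used for entropy estimation in [7].

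Put $\mu=n^9$. Call an $r\times p$ integer matrix $B$ *injective* if it is one-to-one on $\{0,\dots,2\mu\}^p$. Call it *ambiguous* if $Bu=0$ for some $u\in\mathbb Z^p$ with $\sum_lu_l\ne0$ and $\sum_l|u_l|\le2n^4$.

**Lemma 1.** *From $(G,y)$ one can compute in polynomial time a matrix $B$ with $r\le p=O(n)$ and entries in $\{0,\dots,n^{24}\}$. With probability $1-o(1)$, it is injective in the uniform case and ambiguous in the planted case.*

**Proof:** See Section 6.3. $\square$

The network has a clock $c$, the source $j$, the target $i$ and some witnesses. Each tick of the clock makes the source fire $Z_1,\dots,Z_p$ times in $p$ short slots. The witnesses report $BZ$ in $r$ short windows. Outside these windows the clock drowns their signal in noise. The target responds slowly, so it feels only the total $|Z|=\sum_lZ_l$.

**Example 2.** If a witness reports $Z_1+Z_2$, the source has almost nothing to add about the target. If it reports $Z_1+2Z_2$, then $(z_1,z_2)$ and $(z_1+2,z_2-1)$ give the same report and different totals, so the source remains informative.

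Set
$$\nu=p\mu,\qquad K=n^{200},\qquad \rho=\sigma=1/K,\qquad T=n^2\nu^2/\rho .$$

**Definition 2.** A *layout* of $B$ consists of disjoint slots $S_1,\dots,S_p$ and windows $W_1,\dots,W_r$, all intervals in $[0,\sigma)$ of one length $\tau$, with every window after every slot. Window $k$ belongs to a witness $w(k)$, and windows of the same witness are disjoint. Each witness has a function $0\le f_w\le F$, vanishing outside $[0,\sigma]$, such that
$$f_{w(k)}(t-s)=B_{k,l}\qquad(t\in W_k,\ s\in S_l).$$

The *ideal network* of a layout has baselines $v_c=\rho$, $v_j=0$ and $v_i=v_w=1$. With $J=r(\nu KF/\tau)^2$, its nonzero kernels are
$$\gamma_{j,c}=\frac\mu\tau\mathbf 1_{\bigcup_l S_l},\qquad \gamma_{w,j}=\frac K\tau f_w,\qquad \gamma_{w,c}=J\,\mathbf 1_{[0,2\sigma)\setminus\bigcup_{w(k)=w}W_k},\qquad \gamma_{i,j}(t)=e^{-t}.$$

**Proposition 1.** *For large $n$ and every layout, the weight of $j\to i$ in the ideal network is at most $n^{-2}$ if $B$ is injective, and at least $2n$ if $B$ is ambiguous.*

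**Proof:** See Section 6.4. $\square$

Theorem 2 follows by choosing layouts and approximating the ideal kernels within $\mathcal Exp(m)$.

### 4.2 A Limit on Hardness

**Proposition 2.** *Given an instance and a rational $I_0$, with $L$ and $1/\varepsilon$ in unary, the promise problem of distinguishing $I_T\ge I_0+\varepsilon$ from $I_T\le I_0-\varepsilon$ is in SZK.*

**Proof:** See Section 6.6. $\square$

Since $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$, this problem is not NP-hard under many-one reductions unless the polynomial hierarchy collapses; see [15].

## 5 Conclusion and Future Work

The edges of the DIG can be read from the excitation matrix, but their weights in general cannot be computed efficiently from it unless LWE is easy. Under Assumption 2, the exponent of the running time grows linearly, up to a logarithm, with the number of modes leaving the source.

We have not optimized the polynomials and do not claim that Algorithm 1 is practical. Our hard networks have spectral radius zero, but single events in them have many children. We leave open the case of bounded mean offspring, the case of two or three nodes, and the exact complexity for nonnegative coefficients.

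## 6 Technical Proofs

### 6.1 Stability of the Risk

**Lemma 2.** *Let $U,V\ge1$, $X,X'\ge1/U$ and $\|X\|_2\le U$. Suppose that $(X,Y)$ and $(X',Y')$ can be coupled so that, with probability at least $1-\delta$, $Y=Y'$ and $|X-X'|\le\delta$. Then*
$$|\mathcal R(X\mid Y)-\mathcal R(X'\wedge V\mid Y')|\le4U^3V^{-1/2}+2UV^2\delta .$$
*If also $\|X'\|_2\le U$, twice this bound holds for $|\mathcal R(X\mid Y)-\mathcal R(X'\mid Y')|$.*

**Proof:** For $x\ge y\ge1/U$ we have $|\phi(x)-\phi(y)|\le(x-y)(U+\sqrt x)$. Also $X-X\wedge V\le X^{3/2}V^{-1/2}$. Put $\hat X=\mathbb E[X\mid Y]$. Clipping $X$ at $V$ therefore changes the risk by at most
$$V^{-1/2}\,\mathbb E\big[X^{3/2}(2U+X^{1/2}+\hat X^{1/2})\big]\le4U^3V^{-1/2},$$
by the inequalities of Hölder and Jensen.

The optimal predictors of the clipped variables take values in $[1/U,V]$. On $[1/U,V]^2$ we have $\ell\le UV^2$ and $|\partial_x\ell|\le UV$. Using the optimal predictor of either pair for the other shows that the clipped risks differ by at most $2UV^2\delta$. For the last claim, apply the clipping estimate to $X'$ as well. $\square$

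### 6.2 Proof of Theorem 1

We estimate $\int_0^TR_O$ within $\varepsilon/2$ for $O=C\cup\{i\}$. The other term of (2) has a smaller hidden set and is treated in the same way.

**Parameters.** Lemma 2 applies to $X=\lambda_i(t)$ with $U=2L^2$. Choose $V$ and then $1/\delta$, both polynomial in $L/\varepsilon$, so that its bound is at most $\varepsilon/(4T)$. Put $M=\lceil2L/\sqrt\delta\rceil$ and $b=4LM$. The network has $M$ or more events with probability at most $\delta/4$.

Divide $[0,T]$ into $S$ bins of length $\Delta$, where $S$ is the least power of two giving $\Delta\le\delta/(8Tm^2b^2)$. Put $\eta=\Delta^2$. Compute nonnegative dyadic numbers $g_{l,k}(s)$ within $\eta/(8M)$ of $\gamma_{l,k}(s\Delta)$, and set $g_{l,0}=0$.

**The finite-state model.** A hidden history of $r$ bins is a word $y\in(H\cup\{0\})^r$ with at most $M$ nonzero letters. Its profile is the vector
$$\Phi(y)_{l,r'}=\sum_{s\le r}g_{l,y_s}(r'-s),\qquad l\in[m],\ r<r'\le S.$$
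Profiles are compared in the maximum norm. Appending the same letter to two words does not increase the distance between their profiles. Hence step 2 of Algorithm 1 assigns to each $y$, letter by letter, a state $\hat y$ with the same number of events and
$$\|\Phi(y)-\Phi(\hat y)\|_\infty\le r\eta\le T\Delta .$$

Given the observed word $x\in(O\cup\{0\})^r$ and the state $\hat y$, put
$$\tilde\lambda_l=v_l+\sum_{s\le r}g_{l,x_s}(r+1-s)+\Phi(\hat y)_{l,r+1}.$$
If fewer than $M$ events have occurred, bin $r+1$ receives a single event of type $l$ with probability $\Delta\tilde\lambda_l$, at a uniform position. In all other cases it is empty.

**Coupling.** Suppose that this model and the Hawkes network have the same history up to the start of a bin, with fewer than $M$ events. Until the first event of the bin,
$$|\lambda_l(t)-\tilde\lambda_l|\le ML\Delta+\eta/8+T\Delta\le b\Delta .$$
Until the second event, all intensities are at most $b$. For the Hawkes network, the density of exactly one event in the bin, of type $l$ at time $t$, is therefore at least $\lambda_l(t)(1-mb\Delta)$. The probability of an empty bin is at least $1-\int\sum_l\lambda_l$. In both bounds $\lambda_l$ is the intensity in the absence of new events. So the two laws of the bin are within $3(mb\Delta)^2$ in total variation.

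Couple the bins successively. The paths then agree on $[0,T]$ except with probability $\delta/4+3\delta/8$. For a fixed $t$, the model has an event in the bin containing $t$ with probability at most $mb\Delta\le\delta/8$. Let $X'$ be $\tilde\lambda_i$ in that bin, and let $Y'$ be the model's observed events in earlier bins. Lemma 2 gives
$$|R_O(t)-\mathcal R(X'\wedge V\mid Y')|\le\varepsilon/(4T).\tag{3}$$

Positions within bins are independent of the words, so $\mathbb E[X'\wedge V\mid Y']$ depends only on $x$. The forward recursion over the states computes it exactly, with rationals of polynomial length. The recorded values lie in $[0,TUV^2]$. By Hoeffding's inequality, polynomially many repetitions give sampling error at most $\varepsilon/4$ with probability $19/20$.

**The number of states.** Profiles have norm at most $b$. Suppose that those of length $r<S$ all lie within $\eta/4$ of a subspace of dimension $D_0$. For each event count the stored profiles are $\eta$-separated, so their nearest points in the subspace are $\eta/2$-separated. A volume comparison bounds the number of states by $(M+1)(6b/\eta)^{D_0}$.

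Replacing $g$ by the exact kernel moves a profile by at most $\eta/8$. The exact profiles lie in the span of the vectors
$$\big((A_d)_{l,k}\,e^{-\beta_d(r'-r)\Delta}\big)_{l,r'},\qquad k\in H,\ d\in[D].$$
So we may take $D_0\le D_H$.

For the other bound we use dyadic Taylor expansions, a standard device of fast summation. An event of type $k$ in bin $s$ contributes $\gamma_{l,k}((r'-r-1)\Delta+z)$, where $z=(r+1-s)\Delta\in[\Delta,T]$. As a function of complex $z$, this is analytic and bounded by $\kappa$ on $\operatorname{Re}z\ge0$. On an interval $[u,2u)$, Cauchy's estimate shows that $Q$ terms of its Taylor series at $3u/2$ leave an error of at most $2\kappa3^{-Q}$.

Take $Q=O(\log(\kappa M/\eta))$ so that this error is at most $\eta/(8M)$. The vectors of Taylor coefficients, indexed by $(l,r')$, depend only on $k$ and $u$. Since $1+\log_2S$ intervals cover $[\Delta,T]$, we may take $D_0\le|H|Q(1+\log_2S)$. The running time is polynomial in $L/\varepsilon$ and the number of states, which proves the theorem. $\square$

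### 6.3 Proof of Lemma 1

Consider the linear code
$$\mathcal C=\{(Gs'+ty,\ t):\ s'\in\mathbb Z_q^n,\ t\in\mathbb Z_q\}\subseteq\mathbb Z_q^{2n+3}.$$
Compute a parity-check matrix $\Pi$ for it, with entries in $\{0,\dots,q-1\}$ and $1\le r\le2n+3$ rows. Obtain $\Pi'$ by adding $qn^4$ to the top right entry, and put $B=[\,\Pi'\mid qI_r\,]$.

In the planted case $e'=(e,1)$ reduces to a word of $\mathcal C$, and its $\ell^1$ norm is at most $3n^2$ with probability $1-o(1)$. The integer vector $(e',-\Pi e'/q)$ then has $\ell^1$ norm at most $3n^2(r+1)<n^4$. The vector $u=(e',-\Pi'e'/q)$ is obtained from it by subtracting $n^4$ from one coordinate. Thus $Bu=0$, the sum of the entries of $u$ is nonzero, and its $\ell^1$ norm is at most $2n^4$.

In the uniform case $Gs'+ty$ is uniform for each $(s',t)\ne0$. The probability that one of these vectors has all its entries in $[-2\mu,2\mu]$ modulo $q$ is at most
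$$q^{n+1}\big((4\mu+1)/q\big)^{2n+2}=o(1).$$
Outside this event, let $(x',x'')$ be an integer vector in the kernel of $B$ with entries in $[-2\mu,2\mu]$. Then $x'$ reduces to a word of $\mathcal C$, which must be zero. Hence $x'=0$, and then $x''=0$. $\square$

### 6.4 Proof of Proposition 1

Write $R(t)$ for the risk given all nodes except $j$. The ticks form a Poisson process of rate $\rho$. A tick at time $a$ has an independent vector $Z^a$ of slot counts, whose entries are independent Poisson variables of mean $\mu$. Its source events lie in $[a,a+\sigma)$, and it affects the witnesses only during $[a,a+2\sigma)$. Recall that $\nu=O(n^{10})$.

**The injective case.** For a tick $a$, count the events of $w(k)$ in $a+W_k$, divide by $K$ and round to the nearest integer. If the resulting vector is $Bz$ with $z\in\{0,\dots,2\mu\}^p$, put $\hat n_a=|z|$. Otherwise put $\hat n_a=0$.

If no other tick lies in $(a-2\sigma,a+\sigma)$, the $k$th count is conditionally Poisson with mean $K(BZ^a)_k+\tau$. By the Chernoff and Chebyshev bounds, $\hat n_a\ne|Z^a|$ has probability at most
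$$3\rho\sigma+pe^{-\mu/3}+O(r\nu n^{24}/K)=O(n^{-165}).$$
Use the predictor
$$g=1+\sum_{a\le t-2\sigma}e^{-(t-a)}\hat n_a ,$$
which reads only the clock and the witnesses up to time $t-\sigma$.

Write $\lambda_i(t)-g=\sum_{a<t}\xi_a$, with one term for each tick. We always have $|\xi_a|\le2e^{-(t-a)}(|Z^a|+\nu)$. If $a\le t-2\sigma$ and $\hat n_a=|Z^a|$, then $|\xi_a|\le2\sigma e^{-(t-a)}|Z^a|$.

Expand the square of the sum and apply the Mecke formula for Poisson processes. Pairs of distinct ticks contribute $O(\rho^2\nu^2)$. The diagonal contributes $O(\rho\nu^2(\sigma+n^{-82}))$, where Cauchy–Schwarz handles the decoding failures. Since $\lambda_i(t),g\ge1$, inequality (1) gives $R(t)=O(\rho\nu^2n^{-82})$. Hence
$$I_T=O(n^2\nu^4n^{-82})=O(n^{-40}).$$

**The ambiguous case.** Fix $t\in[1,T]$. Let $E$ be the event that $[t-1,t]$ contains exactly one tick $a$, that $t-a\in[1/(2\nu),1/\nu]$, and that $\lambda_i(a)\le2$. Given the first two conditions, $\lambda_i(a)-1$ has mean at most $\rho\nu=o(1)$. So $P(E)=\Omega(\rho/\nu)$.

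On $E$, reveal the whole clock path, the source events of all other ticks, the target before $a$, and the witnesses outside $[a,a+2\sigma)$. Extra information can only lower the risk. These data are independent of $Z=Z^a$ and of the positions of its events within their slots. We condition on them. The remaining observations are the witness record $\omega$ on $[a,a+2\sigma)$ and the target on $[a,t)$.

Fix $Z=z$ with $|z|\le3\nu$, and fix the positions. Three facts hold.

1. The record $\omega$ is Poisson. Its intensity is $1+K(Bz)_k/\tau$ on window $k$, and $1+J+h$ elsewhere, with $0\le h\le3\nu KF/\tau$. Let $Q_{Bz}$ be the law with $h=0$. The relative entropy from $Q_{Bz}$ is $\sum_w\int\ell(1+J+h,1+J)\le9\sigma$, by (1). By Pinsker's inequality the two laws are within $o(1)$ in total variation.
2. On $[a,t]$ we have $\lambda_i\le2+3\nu\le4\nu$. So the target is silent on $[a,t)$ with probability at least $e^{-4}$, independently of $\omega$.
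3. The value $\lambda_i(t)$ is within $6\sigma\nu=o(1)$ of $x_z=x_0+e^{-(t-a)}|z|$, where $x_0$ is determined by the revealed data.

Take any predictor. Let $g(\omega)$ be its value when the target is silent, and let $\Lambda(z)$ be its expected loss given $Z=z$. Suppose that $|z|\le2\nu$ and that $z$ and $z+u$ are both nonnegative. Then $Q_{Bz}=Q_{B(z+u)}$ and $|x_z-x_{z+u}|\ge2/3$.

For every $\omega$, the value $g(\omega)$ misses one of $x_z,x_{z+u}$ by at least $1/3$. By fact 1, the probabilities of missing the correct value under $z$ and under $z+u$ add up to at least $1-o(1)$. A miss costs $\Omega(1/\nu)$, by fact 3, inequality (1), and the monotonicity of $\ell(x,\cdot)$ on each side of $x$. With fact 2 this gives
$$\Lambda(z)+\Lambda(z+u)=\Omega(1/\nu).$$

By unimodality, a Poisson law of mean $\mu$ and its unit shift are at total variation distance equal to its largest atom, which is at most $\mu^{-1/2}$. So the laws of $Z$ and $Z+u$ are within $2n^4\mu^{-1/2}=o(1)$. Also $P(|Z|>2\nu)=o(1)$. Therefore
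$$2\,\mathbb E\Lambda(Z)\ge\sum_{|z|\le2\nu}\min\{P(Z=z),P(Z=z+u)\}\,\big(\Lambda(z)+\Lambda(z+u)\big)=\Omega(1/\nu).$$
Thus $R(t)=\Omega(\rho/\nu^2)$ for $t\ge1$, and $I_T=\Omega(n^2)$. $\square$

### 6.5 Proof of Theorem 2

We first show that the ideal network may be perturbed. Consider a network that contains its nodes and possibly further unobserved ones. Assume that the clock is unchanged and that $v_i=1$. For each original node $l$, let $\zeta_l(t)$ be its intensity minus the value given by the ideal baselines and kernels on the same path.

**Lemma 3.** *There is $\delta=n^{-O(1)}$, independent of the layout, with the following property. If*
$$\sum_l\Big\|\int_0^T|\zeta_l(t)|\,dt\Big\|_2+\sup_{t\le T}\|\zeta_i(t)\|_2\le\delta,\tag{4}$$
*then for every $t\le T$ and every function $Y$ of the paths of the original nodes on $[0,T]$, the risk $\mathcal R(\lambda_i(t)\mid Y)$ is within $1/(4nT)$ of its ideal value.*

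**Proof:** We have $\int_0^T\lambda_j\le\nu N_c(T)+\int_0^T|\zeta_j|$, and $N_j(T)-\int_0^T\lambda_j$ has variance $\mathbb E\int_0^T\lambda_j$. So $\|N_j(T)\|_2$, and hence $\|\lambda_i(t)\|_2$, is $O(\nu T)$ in both networks.

Construct the two networks by thinning the same Poisson measures [16]. Up to the first discrepancy on the original nodes, discrepancies occur at rate $\sum_l|\zeta_l|$. These paths therefore agree except with probability $\delta$. Also $|\zeta_i(t)|\le\sqrt\delta$ except with probability $\delta$. Now apply Lemma 2 with $U=O(\nu T)$, choosing $V$ and then $\delta$. $\square$

In particular, there is $\delta'=n^{-O(1)}$, again independent of the layout, such that we may set $v_j=\delta'$ and change each of $\gamma_{j,c},\gamma_{w,c},\gamma_{w,j}$ by $\delta'$ in $L^1$, using at most half the allowance in (4). Indeed,
$$\int_0^T|\zeta_l|\le\delta'\big(T+N_c(T)+N_j(T)\big),$$
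with no $N_j$ term when $l=j$. By Lemmas 1 and 3 and Proposition 1, it remains to build networks of the three types that satisfy (4). All are acyclic, so their spectral radius is zero.

**(a) Four nodes.** Use one witness, with $\tau=\sigma/(2pr+2)$ and
$$S_l=\tau[2l-2,\,2l-1),\qquad W_k=\tau[2pk,\,2pk+1).$$
The differences $W_k-S_l$ lie in the open intervals of radius $\tau$ about the points $2\tau(pk-l+1)$. These intervals are disjoint. Let $f_w$ equal $B_{k,l}$ on the corresponding interval and zero elsewhere. This is a layout.

The three kernels to be approximated are step functions of polynomial height, with polynomially many steps in $[0,1]$. We take them right-continuous and use Szász's operator [17]. Let $\beta$ be an integer multiple of $1/\tau$, and put
$$\psi_d(t)=e^{-\beta t}\frac{(\beta t)^d}{d!},\qquad \gamma^\beta=\sum_{d=0}^{\beta}\gamma(d/\beta)\,\psi_d .$$
If $\gamma=\mathbf 1_{[0,x)}$ with $x\le 1$ and $\beta x$ an integer, then $\gamma^\beta(t)=P(\Xi>t)$, where $\Xi$ has the gamma law of shape $\beta x$ and rate $\beta$. Hence
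$$\|\gamma^\beta-\gamma\|_{L^1}=\mathbb E|\Xi-x|\le\beta^{-1/2}.$$
By linearity, a polynomially large $\beta$ makes all three errors at most $\delta'/2$.

Next replace $t^d$ in $\psi_d$ by $((1-e^{-\theta t})/\theta)^d$. This lowers $\psi_d(t)$ by at most $d\theta t\,\psi_d(t)/2$, whose integral is at most $\theta$. An inverse polynomial $\theta$ therefore adds an error of at most $\delta'/2$.

The resulting kernels are nonnegative exponential sums with modes $\beta,\beta+\theta,\dots,\beta+\beta\theta$. Their coefficients are rationals of polynomial length. They are bounded by $\sup\gamma$, and their derivatives by $\beta\sup\gamma$. Directed paths have length at most two, so the number of events has polynomial second moment. Thus $L=n^{O(1)}$.

**(b) Few modes at the source.** Use one witness for each row. Let $x_1,\dots,x_p$ be the Chebyshev nodes of $[0,1]$, rounded to $n$ binary digits. They are at distance $\Omega(p^{-2})$ from each other and from the endpoints. Their Lagrange polynomials $\chi_l$ are $O(\log p)$ on $[0,1]$, by the classical bound on the Lebesgue constant. The rounding does not affect this, by Markov's inequality for derivatives of polynomials.

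Put $\alpha=n/\sigma$, $t_l=-\alpha^{-1}\log x_l$, and
$$f_k^\circ(t)=\sum_{l=1}^pB_{k,l}\,\frac{e^{-\alpha t}}{x_l}\,\chi_l(e^{-\alpha t})^2 .$$
This is a nonnegative exponential sum with rational coefficients and modes $\alpha,2\alpha,\dots,(2p-1)\alpha$. It satisfies $f_k^\circ(t_l)=B_{k,l}$. Both $f_k^\circ$ and its derivative are at most $n^{O(1)}e^{-\alpha t}$ in absolute value. The $t_l$ lie in $(0,\sigma/4)$, at inverse polynomial distance from each other and from $0$.

For small $\tau$, take every window to be $[\sigma/2,\sigma/2+\tau)$, and let $S_l$ be this interval shifted by $-t_l$. Define $f_k$ by changing $f_k^\circ$ to $B_{k,l}$ on each interval $(t_l-\tau,t_l+\tau)$, and to zero beyond $\sigma$. This is a layout, and
$$\frac K\tau\|f_k-f_k^\circ\|_{L^1}\le n^{O(1)}(\tau+e^{-n}/\tau),$$
with an exponent that does not depend on $\tau$. Since $\delta'$ does not depend on the layout, an inverse polynomial $\tau$ makes this at most $\delta'$.

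Use $(K/\tau)f_k^\circ$ as the kernel from $j$ to witness $k$. Treat the kernels leaving the clock as in (a), after moving their breakpoints to multiples of $1/\beta$. This extra step costs $n^{O(1)}/\beta$ in $L^1$. Then $L=n^{O(1)}$, and counting $\gamma_{i,j}$ we have $D_H\le2p$.

**(c) One mode.** Start from the kernels $\gamma^\beta$ of (a). For the target, use
$$e^{-t}=\sum_{d\ge0}(1-1/\beta)^d\psi_d(t).$$
Truncating this sum at $d=Q$ leaves an error of at most $\beta T/Q$ on $[0,T]$. Choose a polynomial $Q\ge\beta$ for which this uses at most a quarter of the allowance in (4). Every kernel now has the form $\sum_{d=0}^Qa_{l,k,d}\,\psi_d$, with $k\in\{c,j\}$ and polynomially bounded $a_{l,k,d}\ge0$.

For each $k\in\{c,j\}$, add unobserved relays $k_1,\dots,k_Q$ with baseline $1$. For a large $\Theta$, use only the following kernels.

| Edge | $k\to k_1$ | $k_d\to k_{d+1}$ | $k\to l$ | $k_d\to l$ |
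|---|---|---|---|---|
| Kernel | $\Theta\beta\psi_0$ | $\beta\psi_0$ | $a_{l,k,0}\,\psi_0$ | $a_{l,k,d}\,\psi_0/\Theta$ |

All are multiples of $\psi_0(t)=e^{-\beta t}$, so $D=1$. Write $dN_{k_s}=\lambda_{k_s}dt+dM_s$, where $M_s$ is a martingale. Since $\beta\psi_0*\psi_{d-1}=\psi_d$, substitution along the chain gives
$$\psi_0*dN_{k_d}=\Theta\,\psi_d*dN_k+\sum_{s=1}^d\psi_{d-s}*(dt+dM_s).\tag{5}$$
Each relay has on average at most $\Theta\,\mathbb EN_k(T)+QT$ events. As $0\le\psi_d\le1$, the sum in (5) has $L^2$ norm at most
$$Q\big(T+(\Theta\,\mathbb EN_k(T)+QT)^{1/2}\big)$$
at every $t\le T$.

Apply this first to $k=c$, which bounds $\mathbb EN_j(T)$, and then to $k=j$. After division by $\Theta$, the relays reproduce the required intensities of the original nodes up to an $L^2$ error of $n^{O(1)}\Theta^{-1/2}$. A polynomially large $\Theta$ gives (4). Identity (5) also bounds all relay intensities polynomially in $L^2$, so $L=n^{O(1)}$. Take $C=\{c,w\}$ and apply Lemma 3 to both risks in (2). $\square$

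**Remark 1.** In (a) and (b), the target is conditionally Poisson given the source, and it influences no other node. The mutual information of a Poisson channel is the integral of its causal risk [10]. So the term of the partition sum of [1] for a cell $[t_{k-1},t_k]$ is the integral over that cell of a risk. This is the risk given the target before $t$, and the clock and witnesses up to $t_{k-1}$.

The lower bound in Section 6.4 allows the entire record of the clock and witnesses, so it holds for every partition. The upper bound reads that record only up to $t-\sigma$, so it holds for every partition of mesh at most $\sigma$. Lemma 3 covers all these risks. Parts (a) and (b) therefore also hold for the infimum over partitions.

### 6.6 Proof of Proposition 2

Use the model of Section 6.2 without merging, so that $\hat y=y$. Round its transition probabilities to dyadic numbers, finely enough to add at most $\delta/4$ to the coupling error. A circuit of polynomial size then samples it exactly.

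Choose a bin uniformly, and let $X$ be $\tilde\lambda_i\wedge V$ in that bin. Let $Y_1$ and $Y_2$ consist of the bin index and the earlier words of $C\cup\{i\}$ and $C\cup\{i,j\}$, respectively. By (3), $I_T/T$ is within $\varepsilon/(2T)$ of
$$\tilde I=\mathbb E\phi(\mathbb E[X\mid Y_2])-\mathbb E\phi(\mathbb E[X\mid Y_1]).$$
Let $\xi$ be a bit that equals $1$ with probability $aX$, where $a\le1/(2V)$ is dyadic. For $x\le V$, the binary entropy of $ax$ is $-a\phi(x)+ax(1-\log a)+O(a^2V^2)$. The linear terms cancel in expectation, so Shannon entropy satisfies
$$\big[\mathrm{Ent}(\xi,Y_1)+\mathrm{Ent}(Y_2)\big]-\big[\mathrm{Ent}(\xi,Y_2)+\mathrm{Ent}(Y_1)\big]=a\tilde I+O(a^2V^2).$$
Each bracket is the entropy of an efficiently samplable distribution, obtained from two independent runs.

Take $a$ to be a small multiple of $\varepsilon/(TV^2)$. In the two cases of the promise, the difference lies above or below $aI_0/T$ by at least $a\varepsilon/(4T)$. Take polynomially many independent copies, and pad one side with uniform bits to absorb the threshold. We obtain two circuits whose output entropies differ by at least one bit, and the sign of the difference gives the answer. This is the Entropy Difference problem, which is in SZK [6]. $\square$
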